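# The 4/3 law for Viterbi paths of a random walk in strong Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A random walk with a fixed, finitely supported, non-degenerate step distribution moves on a cycle of $d$ sites and is observed $n$ times in wrapped Gaussian noise of variance $\sigma^2$. We study the squared error of its maximum *a posteriori* (Viterbi) path as $\sigma\to\infty$ with $d\ge\sigma^2$ and $n\ge\sigma^3$. For every such walk, the error per observation is asymptotic to a positive multiple of $\sigma^{4/3}$, whereas a moving average achieves $O(\sigma)$. Large deviations separate the walks into two classes. A relative deviation of fixed size has an exponent of order $n\sigma^{-4/3}$ if the convex envelope of the negative logarithm of the step distribution has a corner at the mean step, and of order $n\sigma^{-2/3}$ otherwise. In the first class, the rescaled errors have an explicit limit distribution and the rescaled squared error has a limiting rate function. Neither depends on the walk.

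**Index Terms**—hidden Markov models, Viterbi algorithm, large deviations, random walk, total variation denoising.

## I. INTRODUCTION AND STATEMENT OF RESULTS

Let $p$ be a probability distribution on $\mathbb Z$ with mean $v$, variance $s^2>0$, and finite support $\mathcal P$. Let $(\eta_t)_{t\ge1}$ be i.i.d. with law $p$, let $(Z_t)_{t\ge1}$ be i.i.d. standard normal, and let $X_0$ be uniform on $\mathbb Z/d\mathbb Z$, all independent. We consider the hidden Markov model
$$X_t=X_{t-1}+\eta_t,\qquad Y_t=X_t+\sigma Z_t\pmod d. \tag{1}$$
The *Viterbi path* $(U_t^{(n)})_{t=1}^n$ is the most probable value of $(X_t)_{t=1}^n$ given $(Y_t)_{t=1}^n$. It is almost surely unique, since the likelihoods of distinct feasible paths are distinct real-analytic functions of the observations. Let $D_t\in(-d/2,d/2]$ represent $U_t^{(n)}-X_t$ modulo $d$, and put
$$\widehat S_n=\sum_{t=1}^nD_t^2 .$$

The long-run behavior of Viterbi paths was described through a regeneration structure in [3], [14]. Using this structure, Ghosh, Kleiman, and Roitershtein [6] proved a large deviation theorem, in a neighborhood of the mean, for functionals such as $\widehat S_n$. Their example of an emission law is a Gaussian centered at the state, and (1) is a version of it without boundary. If $X$ is irreducible and aperiodic, then (1) satisfies Assumption 3 of [6]. Indeed, all emission densities are positive, all columns of the transition matrix have the same maximum, and at the point $i$ the density of state $i$ exceeds all the others. Hence $\widehat S_n/n$ converges almost surely to a constant $\mu(d,\sigma)$.

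In [6], this constant and the rate function are expressed through the law of a regeneration block, which does not reveal their size. We ask how they depend on the noise level. Throughout, $p$ is fixed, and limits are taken along arbitrary sequences with
$$\sigma\to\infty,\qquad d\ge\sigma^2,\qquad n\ge\sigma^3 . \tag{2}$$

Put $L(k)=-\log p(k)$ for $k\in\mathcal P$. Let $\bar L$ be the greatest convex minorant of $L$ on $[\min\mathcal P,\max\mathcal P]$. It is piecewise linear. Set
$$\kappa=\bar L'(v+)-\bar L'(v-).$$
We speak of the *corner case* if $\kappa>0$ and of the *flat case* if $\kappa=0$. In the flat case, $[v-a,v+b]$ denotes the maximal interval around $v$ on which $\bar L$ is affine, so that $a,b>0$.

**Theorem 1.** *Let $\nu=4/3$ in the corner case and $\nu=2/3$ in the flat case. There is $\mu_p\in(0,\infty)$ with the following property. For every $\varepsilon>0$ there are $c,C,\sigma_0>0$ such that, for $\sigma\ge\sigma_0$, $d\ge\sigma^2$, and $n\ge\sigma^3$,*
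$$e^{-Cn\sigma^{-\nu}}\le P\Big(\Big|\frac{\widehat S_n}{n\sigma^{4/3}}-\mu_p\Big|>\varepsilon\Big)\le e^{-cn\sigma^{-\nu}}. \tag{3}$$
*In the corner case,*
$$\mu_p=\mu_*(\kappa s^2)^{2/3},\qquad \mu_*=\frac{6^{1/3}\pi}{\Gamma(1/6)^2}\approx0.1842 .$$
*In the flat case, $\mu_p=\frac23\chi(a,b)$, where $\chi(a,b)$ is the variational constant of Lemma 7.*

In particular, $\mu(d,\sigma)\sim\mu_p\sigma^{4/3}$ whenever the left side is defined. In the corner case we can say more. Let $\beta_1,\beta_2$ be Beta$(1/6,1/6)$, let $G_1,G_2$ be Gamma$(1/3)$ with unit scale, all independent, and define a real random variable $\mathcal R$ by
$$\mathcal R^3=\frac92(\beta_1-\beta_2)\frac{G_1G_2}{G_1+G_2}. \tag{4}$$

**Theorem 2.** *Assume $\kappa>0$ and (2). Put $h=(\kappa s^2\sigma^2)^{1/3}$ and $\ell=h^2/s^2$.*

(i) *For every bounded Lipschitz $f$ and $\varepsilon>0$ there is $c>0$ such that, for large $\sigma$,*
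$$P\Big(\Big|\frac1n\sum_{t=1}^nf(D_t/h)-Ef(\mathcal R)\Big|>\varepsilon\Big)\le e^{-cn/\ell}.$$

(ii) *There is a convex function $J:(0,\infty)\to[0,\infty)$, independent of $p$ and vanishing only at $\mu_*$, such that*
$$\lim\frac\ell n\log P(\widehat S_n\ge nh^2y)=-J(y)\quad\text{for }y>\mu_*,$$
$$\lim\frac\ell n\log P(\widehat S_n\le nh^2y)=-J(y)\quad\text{for }0<y<\mu_* .$$

For example, let $p(\pm1)=\tau$ and $p(0)=1-2\tau$. If $0<\tau<1/3$, we are in the corner case, with $\kappa s^2=4\tau\log((1-2\tau)/\tau)$. Thus $\mu_p\to0$ as $\tau\uparrow1/3$. At $\tau=1/3$ the constant jumps to $\frac23\chi(1,1)$, and it keeps this value up to $\tau=1/2$.

**Remark 3.** Theorem 1 shows that the Viterbi path loses a factor of order at least $\sigma^{1/3}$ for every $p$. To see this, let $m=\lceil\sigma\rceil$. Estimate $X_t$ by $Y_t$ plus the average over $0\le j<m$ of the representatives of $Y_{t+j}-Y_t-vj$ in $(-d/2,d/2]$. The probability that a representative is affected by wrapping is at most $me^{-cd^2/\sigma^2}$. The mean squared error is therefore at most $\sigma^2/m+s^2m+o(1)=O(\sigma)$.

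Informally, the common exponent $4/3$ arises from two opposite defects. In the corner case the decoder smooths too much. It follows a line of slope $v$ until the area between the line and the signal is of order $\sigma^2$. This takes time $\sigma^{4/3}$, during which the signal strays by $\sigma^{2/3}$. In the flat case, small changes of slope cost nothing and the decoder follows the noise. The error $\ell$ that it can accumulate in time $\ell$ matches the averaged noise $\sigma/\sqrt\ell$ when $\ell=\sigma^{2/3}$. The errors have the same order in both cases, but the time scales differ, and (3) detects the difference.

Other work on Viterbi asymptotics treats further risks [10], pairwise Markov models [15], and continuous state spaces [4], for fixed model parameters. It is known in inverse problems that a posterior mode can behave very differently from the posterior mean, notably for total variation priors [12]. Cube-root rates are also familiar in nonparametric least squares, see for instance [16]. To our knowledge, the results above are new, including the order $\sigma^{4/3}$ for general $p$. We do not obtain a closed form for $J$ or $\chi$. In the flat case we determine the order of the large deviation exponent but not a limiting rate function.

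The proofs do not use regeneration. Section II replaces the decoding problem by a convex one. In the corner case (Section III), this reduces to total variation denoising [17] of the noiseless walk. In the flat case (Section IV), it reduces to slope-constrained regression of pure noise.

## II. A CONVEX RELAXATION

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $p$ and on their subscripts. Inequalities are asserted for large $\sigma$, with a threshold that may depend on all fixed parameters.

Put $K=\max\mathcal P-\min\mathcal P$, $x_t=\sum_{j\le t}(\eta_j-v)$, and $W_t=\sum_{j\le t}Z_j$. We write $\Delta g_t=g_t-g_{t-1}$, use the Euclidean norm on $\mathbb R^n$, and denote by $\operatorname{osc}_I$ the oscillation over an integer interval $I$. The sub-Gaussian maximal inequality gives
$$E\exp\big(c(\operatorname{osc}_IS)^2/|I|\big)\le2,\qquad S\in\{x,W\}. \tag{5}$$
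We also use Chernoff's bound in the following form. If $\zeta_1,\dots,\zeta_k$ are independent and $Ee^{\alpha|\zeta_j|}\le A$ for some $\alpha>0$, then
$$P\Big(\Big|\sum_j(\zeta_j-E\zeta_j)\Big|>\varepsilon k\Big)\le2e^{-c_{\alpha,A,\varepsilon}k}. \tag{6}$$

Let $\rho=(\bar L'(v+)+\bar L'(v-))/2$ and
$$\phi(y)=\bar L(v+y)-\bar L(v)-\rho y,$$
with $\phi=+\infty$ where the right side is undefined. Wherever $\phi(y)$ is finite,
$$|y|\le K,\qquad \tfrac\kappa2|y|\le\phi(y)\le\tfrac\kappa2|y|+Cy^2. \tag{7}$$
For $\gamma>0$ and $g\in\mathbb R^n$, define
$$H_\gamma(g)=\sigma^2\sum_{t=2}^n\phi(\Delta g_t+\Delta x_t)+\frac\gamma2\|g\|^2-\sigma\langle Z,g\rangle .$$

Let $\ell$ be as in Theorem 2 in the corner case, and let $\ell=\sigma^{2/3}$ in the flat case. Fix an integer $T\ge1$ and put $N=\lfloor T\ell\rfloor$. Since $n\ge N^2$, we can divide $\{1,\dots,n\}$ into intervals of $N$ or $N+1$ sites, called *blocks*. Let $H^\flat_\gamma$ be $H_\gamma$ with the $\phi$-terms at the first sites of blocks removed.

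Let $k_t\in\mathcal P$ be the steps of the Viterbi path. We lift its error to a vector $e\in\mathbb Z^n$ by setting $e_t=D_t$ at the first site of each block and $\Delta e_t=k_t-\eta_t$ elsewhere. Then $e_t\equiv D_t \pmod d$ and $|e_t|\le d/2+KN$. Since $N=o(d)$,
$$\widehat S_n=(1+o(1))\|e\|^2,\qquad \#\{t:e_t\ne D_t\}\le4\|e\|^2/d^2, \tag{8}$$
uniformly over all outcomes.

**Lemma 4.** *For $\varepsilon\in(0,1/4)$, with probability at least $1-\exp(-c_\varepsilon n\sigma^{-2/3})$,*
$$H^\flat_{1-\varepsilon}(e)\le\min_{g\in\mathbb R^n}H_{1+\varepsilon}(g)+\varepsilon n\sigma^{4/3}.$$

*Proof:* The Viterbi path minimizes, over feasible paths, the cost
$$\mathcal E=\sigma^2\sum_{t=2}^nL(k_t)+\sum_{t=1}^n\psi(e_t-\sigma Z_t),\qquad \psi(z)=-\sigma^2\log\sum_{j\in\mathbb Z}e^{-(z+jd)^2/2\sigma^2}.$$
We bound the minimum from both sides in terms of
$$\Theta=\sigma^2\big[(n-1)\bar L(v)+\rho(x_n-x_1)+\tfrac12\|Z\|^2\big].$$

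*Lower bound.* Since $d\ge\sigma^2$, we have $\psi(z)\ge\frac12\operatorname{dist}(z,d\mathbb Z)^2-2\sigma^2$ for all $z$. Put $\delta=\varepsilon/300$ and $z=e_t-\sigma Z_t$. There are three cases.

- If $|z|\le d/4$, the terms with $j\neq0$ are exponentially small relative to the term $j=0$, and $z^2/2-\psi(z)\le1$.
- If $|z|>d/4$ and $\sigma|Z_t|\le\delta d$, then $|e_t|\ge d/5$ and $|z|\le(\frac12+2\delta)d$. Hence $z^2/2-\psi(z)\le d(|z|-d/2)_++2\sigma^2\le3\delta d^2\le\varepsilon e_t^2/4$.
- If $\sigma|Z_t|>\delta d$, then $|Z_t|>\delta\sigma$ and $z^2/2-\psi(z)\le C_\varepsilon\sigma^2Z_t^2$.

Next, $L(k_t)\ge\bar L(v)+\rho(k_t-v)+\phi(k_t-v)$. The number $k_t-\eta_t-\Delta e_t$ vanishes except possibly at the first site of a block, where it may equal $\pm d$. When it does, $|e|\ge d/4$ throughout that block. There are at most $16\|e\|^2/(Nd^2)$ such blocks, so
$$\sigma^2\Big|\sum_{t=2}^n(k_t-\eta_t)\Big|\le2\sigma^2\|e\|+16\|e\|^2/N .$$
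Combining these estimates and discarding the nonnegative $\phi$-terms at first sites gives
$$\min\mathcal E\ge\Theta+H^\flat_{1-\varepsilon}(e)-C_\varepsilon\Big(\sigma^4+n+\sigma^2\sum_tZ_t^2\mathbf 1_{\{|Z_t|>\delta\sigma\}}\Big). \tag{9}$$

*Upper bound.* Let $g$ minimize $H_{1+\varepsilon}$. For $t\ge2$, choose a probability vector $\pi_t$ on $\mathcal P$ with mean $\Delta g_t+\eta_t$ and with $\sum_k\pi_t(k)L(k)=\bar L(\Delta g_t+\eta_t)$. We round these vectors greedily, as in the chairman assignment problem [19]. Starting from $\theta_1=0$, let $k'_t$ maximize $\theta_{t-1}(k)+\pi_t(k)$, and set
$$\theta_t(k)=\theta_{t-1}(k)+\pi_t(k)-\mathbf 1_{\{k=k_t'\}} .$$
The maximum is positive. Hence the entries of $\theta_t$ stay above $-1$ and sum to zero, so they are bounded by $|\mathcal P|$.

It follows that $g'_t=\lfloor g_1\rfloor+\sum_{j=2}^t(k'_j-\eta_j)$ satisfies $|g'_t-g_t|\le C$, and that
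$$\sum_tL(k'_t)\le\sum_t\bar L(\Delta g_t+\eta_t)+C.$$
The path $X+g'$ is feasible and $\psi(z)\le z^2/2$. Therefore
$$\begin{aligned}\min\mathcal E&\le\Theta+H_1(g)+C\sigma^2(1+\|g\|)+C\sum_t(1+|g_t|+\sigma|Z_t|)\\&\le\Theta+H_{1+\varepsilon}(g)+C_\varepsilon(\sigma^4+n+\sigma\sqrt n\|Z\|).\end{aligned} \tag{10}$$

Now $\sigma^4\le n\sigma$ and $P(\|Z\|>2\sqrt n)\le e^{-cn}$. Also
$$E\exp\big(\tfrac14Z_1^2\mathbf 1_{\{|Z_1|>\delta\sigma\}}\big)\le1+Ce^{-\delta^2\sigma^2/4}.$$
By the exponential Markov inequality, the error terms in (9) and (10) total at most $\varepsilon n\sigma^{4/3}$ with the stated probability. ∎

## III. PROOF OF THEOREM 2

In this section $\kappa>0$. Put $\lambda=\kappa\sigma^2/2$, so that $2\lambda=h\ell$. For a finite integer interval $I$, let $R^I$ minimize
$$\lambda\sum_{t-1,\,t\in I}|\Delta w_t|+\frac12\sum_{t\in I}(w_t-x_t)^2$$
over $w\in\mathbb R^I$, and let $r^I=R^I-x$. We omit the superscript when $I$ is clear.

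The optimality conditions say that $q_t=\sum_{j\in I,\,j\le t}r_j$ vanishes at the right end of $I$ and satisfies
$$|q_t|\le\lambda,\qquad q_t=\lambda\operatorname{sign}(\Delta R_{t+1})\ \text{ if }\Delta R_{t+1}\ne0. \tag{11}$$
At an upward jump, (11) gives $r_t\ge0\ge r_{t+1}$, that is, $x_t\le R_t<R_{t+1}\le x_{t+1}$. Downward jumps are symmetric. Thus $\Delta R_t$ lies between $0$ and $\Delta x_t$. Moreover, if $R$ is not constant on a subinterval $I'$, then each of its values on $I'$ is an endpoint of a jump within $I'$. Hence
$$\operatorname{osc}_{I'}R\le\operatorname{osc}_{I'}x,\qquad |r_t|\le2\operatorname{osc}_{I'}x+2\lambda/|I'|\quad(t\in I'), \tag{12}$$
where the second bound uses $|\sum_{I'}r_j|\le2\lambda$.

We need two known facts about a standard Brownian motion $B$ started at $0$.

(A) For $y>0$, the integral of $y-B$ up to the first time $B$ hits $y$ has the law of $2y^3/(9G_1)$. See [13] and [8, Eq. (12)].

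(B) For $|z|<1/2$, the process $z+\int_0^uB$ almost surely leaves $(-1/2,1/2)$, and it does so downward with probability $P(\beta_1-1/2>z)$. See [1], [11]. This is also the exit formula of [2] for the symmetric $1/3$-stable process obtained by sampling $\int B$ at the inverse local time of $B$ at zero.

**Lemma 5.** (i) *If $|I|\ge\lfloor\ell\rfloor$, then $E\exp(\alpha r_t^2/h^2)\le C_\alpha$ for all $t\in I$ and $\alpha>0$.*

(ii) *If $\sigma\to\infty$ and the distances from $t$ to both ends of $I$, divided by $\ell$, tend to infinity, then $r_t/h$ converges in law to $\mathcal R$.*

(iii) $E\mathcal R^2=\mu_*$.

*Proof:* (i) Apply (12) with $|I'|=\lceil\delta\ell\rceil$. It gives
$$r_t^2/h^2\le8(\operatorname{osc}_{I'}x)^2/(s^2\ell)+2/\delta^2 .$$
For $\delta$ small in terms of $\alpha$, the claim follows from (5).

(ii) Fix the value $w$ at site $t$, and minimize the terms involving sites to its right. Let $m_t^+(w)$ be the derivative of this minimum in $w$. Then $m^+_t=0$ at the right end of $I$, and
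$$m_t^+(w)=\max\big\{-\lambda,\min\{\lambda,\;w-x_{t+1}+m^+_{t+1}(w)\}\big\}.$$
This is the dynamic programming recursion of [7]. Define $m^-_t$ in the same way from the left. Let $y>0$ and $w=x_t+yh$. By strict convexity,
$$r_t>yh\iff yh+m_t^-(w)+m_t^+(w)<0. \tag{13}$$
The variables $m_t^-(w)$ and $m_t^+(w)$ depend on disjoint sets of increments, so they are independent.

We find their limit law by the duality between reflection and absorption [18]. For $z'\in[-\lambda,\lambda)$, the inequality $m_j^+(w)>z'$ is equivalent to $m_{j+1}^+(w)>z'+x_{j+1}-w$. It always holds for $z'<-\lambda$, and never holds for $z'\ge\lambda$. Thus, for $|z|<1/2$, we have $m_t^+(w)>2\lambda z$ exactly when the sequence
$$z+\frac1{h\ell}\sum_{j=1}^k(x_{t+j}-w),\qquad k\ge0,$$
first leaves $[-1/2,1/2)$ downward, provided that it leaves before $I$ ends.

By Donsker's theorem, with $k=\lfloor u\ell\rfloor$, this sequence converges in law, locally uniformly, to $z+\int_0^u(B-y)$. The limit decreases by $A_1=2y^3/(9G_1)$ until $B$ hits $y$, and then restarts with zero velocity. By (A), (B), and the strong Markov property, it exits downward with probability $P(\beta_1-1/2+A_1>z)$. This is continuous in $z$. Comparing with the limit process started at $z\pm\delta$ and letting $\delta\to0$, we see that the discrete exit probabilities converge to it. Consequently,
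$$m_t^+(w)/(2\lambda)\Rightarrow\min(\beta_1+A_1,1)-1/2 .$$

The same holds for $m^-_t$, with an independent pair $(\beta_2,A_2)$. If either minimum equals $1$, the sum of the two limits is strictly positive. In particular, this sum has no atom at zero. Since $yh/(2\lambda)\to0$, (13) yields
$$P(r_t>yh)\to P(A_1+A_2<1-\beta_1-\beta_2)=P(\mathcal R>y).$$
The last equality holds because $1-\beta_1$ has the law of $\beta_1$. Replacing $x$ by $-x$ gives the other tail.

(iii) Selberg's integral [9] in two variables gives
$$E|\beta_1-\beta_2|^{2/3}=2\pi\,\Gamma(1/3)/\Gamma(1/6)^2 .$$
The variable $G_1+G_2$ is Gamma$(2/3)$ and is independent of $G_1/(G_1+G_2)$, which is Beta$(1/3,1/3)$. Therefore
$$E\Big(\frac{G_1G_2}{G_1+G_2}\Big)^{2/3}=\frac{\Gamma(4/3)}{\Gamma(2/3)}\cdot\frac{\Gamma(2/3)}{\Gamma(1/3)^2}=\frac1{3\Gamma(1/3)} .$$
Substitution in (4) gives $\mu_*$. ∎

From now on, $r\in\mathbb R^n$ is the concatenation of the vectors $r^I$ over the blocks $I$. These vectors are independent.

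**Proposition 6.** *Let $f$ be bounded and Lipschitz, or let $f(y)=y^2$. For every $\delta>0$,*
$$\lim_{T\to\infty}\limsup_{\sigma\to\infty}\frac\ell n\log P\Big(\Big|\sum_tf(D_t/h)-\sum_tf(r_t/h)\Big|>\delta n\Big)=-\infty .$$

*Proof:* Let
$$V(g)=\lambda\sum_{t=2}^n|\Delta g_t+\Delta x_t|+\tfrac12\|g\|^2,$$
and let $V^\flat$ omit the terms of the sum at the first sites of blocks. Then $r$ minimizes $V^\flat$. Fix $\varepsilon\in(0,1/4)$.

*Step 1: the noise.* Divide $[0,n]$ into cells with integer endpoints and lengths between $\sigma$ and $3\sigma$, so that the last site of every block is a cell endpoint. A bar denotes linear interpolation between cell endpoints. Put $\widetilde W=W-\overline W$ and
$$\Omega=\sigma\sum_{\text{cells}}\big((\operatorname{osc}x)^2+(\operatorname{osc}W)^2\big).$$
Then $\sigma^2\|\Delta\overline W\|^2\le\Omega$ and $\|\widetilde W\|^2\le3\Omega$. Summation by parts gives
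$$\sigma\langle Z,g\rangle=\Theta'+\sigma\langle\Delta\overline W,g\rangle-\sigma\sum_{t=2}^n\widetilde W_{t-1}(\Delta g_t+\Delta x_t),$$
where $\Theta'$ does not depend on $g$. The last sum has no contribution from first sites of blocks. For $|y|\le K$ we have $\sigma|\widetilde W_{t-1}y|\le\varepsilon\lambda|y|+C_\varepsilon\widetilde W_{t-1}^2$. Hence
$$|\sigma\langle Z,g\rangle-\Theta'|\le\varepsilon V^\flat(g)+C_\varepsilon\Omega\quad\text{whenever }H_1^\flat(g)<\infty. \tag{14}$$
Together with (7), this gives
$$H^\flat_{1-\varepsilon}(e)+\Theta'\ge(1-2\varepsilon)V^\flat(e)-C_\varepsilon\Omega. \tag{15}$$

*Step 2: a competitor.* Let $R=R^{\{1,\dots,n\}}$, set $R_0=R_1$, and take $g=\overline R-x$. The increments of $R$ lie in the domain of $\phi$, and so do those of $\overline R$. Interpolation does not increase total variation. By (12), $\sigma^2\|\Delta\overline R\|^2\le\Omega$ and $\|\overline R-R\|^2\le3\Omega$. Thus (7) gives
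$$\sigma^2\sum_{t=2}^n\phi(\Delta\overline R_t)+\tfrac12\|g\|^2\le(1+\varepsilon)\min V+C_\varepsilon\Omega .$$
The left side is at least $V^\flat(g)$. So (14) yields
$$\min H_{1+\varepsilon}+\Theta'\le(1+4\varepsilon)\min V+C_\varepsilon\Omega. \tag{16}$$
Furthermore, $\min V\le V(r)\le V^\flat(r)+\Xi$, where
$$\Xi=\lambda\sum_{\text{blocks }I}\big(K+|r_{\min I}|+|r_{\max I}|\big).$$
On the event of Lemma 4, the strong convexity of $V^\flat$ and (15), (16) give
$$\tfrac12\|e-r\|^2\le V^\flat(e)-V^\flat(r)\le C\big(\varepsilon V^\flat(r)+\Xi+\varepsilon nh^2\big)+C_\varepsilon\Omega. \tag{17}$$

*Step 3: tail bounds.* Fix $M>0$. Split each block into $T$ nearly equal pieces, and let $\tilde x$ interpolate $x$ linearly on these pieces. Then
$$V^\flat(r)\le V^\flat(\tilde x-x)\le C\ell h^2\sum_{\text{pieces}}\big(1+(\operatorname{osc}x)^2/\ell\big).$$
There are at most $2n/\ell$ pieces. By (5), there is $A$, depending on $M$ but not on $T$ or $\varepsilon$, such that
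$$P(V^\flat(r)>Anh^2)\le e^{-Mn/\ell}. \tag{18}$$
By Lemma 5(i) and independence of the blocks, for every $\alpha>0$,
$$P(\Xi>\varepsilon nh^2)\le e^{-\alpha\varepsilon n/\ell}\,C_\alpha^{2n/(T\ell)}.$$
This is at most $e^{-Mn/\ell}$ if $\alpha=2M/\varepsilon$ and $T$ is large. Finally, (5) gives
$$P(C_\varepsilon\Omega>\varepsilon nh^2)\le4^{n/\sigma}\exp(-c_\varepsilon n\sigma^{-2/3})\le e^{-Mn/\ell}.$$
The exceptional probability in Lemma 4 is also at most $e^{-Mn/\ell}$.

Outside these four events, $\|r\|^2\le2Anh^2$ and, by (17), $\|e-r\|^2\le C\varepsilon(A+1)nh^2$. By (8), the difference in the statement is then at most $(C_{f,A}\sqrt\varepsilon+o(1))n$. Taking $\varepsilon$ small completes the proof. ∎

*Proof of Theorem 2:* (i) Let $f$ be as in Proposition 6. All but a fraction $O(T^{-1/2})$ of the sites lie at distance at least $\sqrt T\ell$ from the ends of their block. By Lemma 5(i) and (ii),
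$$\lim_{T\to\infty}\limsup_{\sigma\to\infty}\Big|\frac1n\sum_tEf(r_t/h)-Ef(\mathcal R)\Big|=0 .$$
The block variables $N^{-1}\sum_{t\in I}f(r_t/h)$ are independent. They have uniformly bounded exponential moments, by Lemma 5(i) and Jensen's inequality. Now fix $T$ large, and apply (6) and Proposition 6. This proves (i), and also the same bound for $f(y)=y^2$.

(ii) Let $w$ minimize $\frac12\operatorname{TV}(w)+\frac12\int_0^T(w-B)^2$, and put $Q_T=\int_0^T(w-B)^2$. We claim that, for a block $I$,
$$\frac1{\ell h^2}\sum_{t\in I}r_t^2\Rightarrow Q_T .$$
Indeed, the discrete problem is the continuous one for step-function data, because averaging over grid intervals increases neither term. After rescaling the block to $[0,T]$, the data converge in law to $B$, and the weight of the total variation tends to $1/2$. The minimizer is a $1$-Lipschitz function of the data in $L^2$, and it is homogeneous in the pair formed by the data and the weight. It is therefore jointly continuous, which proves the claim.

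By Lemma 5(i), all exponential moments converge as well. By the Gärtner–Ellis theorem, $\|r\|^2/(nh^2)$ satisfies the large deviation principle with speed $n/\ell$ and convex rate function
$$J_T(y)=\sup_{\alpha\in\mathbb R}\{\alpha y-T^{-1}\log Ee^{\alpha Q_T}\}.$$
By Proposition 6, these variables are exponentially good approximations of $\widehat S_n/(nh^2)$. By [5, Theorem 4.2.16(a)], the latter satisfies a weak large deviation principle with rate function
$$J(y)=\sup_{\delta>0}\liminf_{T\to\infty}\inf_{|z-y|<\delta}J_T(z). \tag{19}$$
This formula does not involve $p$. Estimate (18) and Proposition 6 give exponential tightness, so the full principle holds and $J$ has compact level sets.

The argument applies to every subsequence of values of $T$, and the rate function is unique. We may therefore replace $\liminf$ by $\limsup$ in (19), and in that form convexity passes from $J_T$ to $J$. By the bound in (i) for $f(y)=y^2$ and Lemma 5(iii), $J$ vanishes exactly at $\mu_*$.

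It remains to show that $J$ is finite on $(0,\infty)$. By convexity and Proposition 6, it suffices to make $\|r\|^2/(nh^2)$ arbitrarily small, and arbitrarily large, with probability at least $e^{-C'n/\ell}$. Here $C'$ may depend on the target value but not on $T$. Let $\delta\in(0,1/4)$.

By Donsker's theorem and the Markov property, the event $\max_{t\le n}|x_t|\le\delta h$ has probability at least $e^{-C_\delta n/\ell}$. On this event $|r_t|\le4\delta h$, by (12) and because $r$ sums to zero on each block.

For large values, choose disjoint intervals $I'$ of $\lfloor\delta\ell\rfloor$ sites, each inside a block, that together cover at least $n/2$ sites. If $x+r$ is not monotone on $I'$, then by (11) the sum of $r$ over some subinterval equals $\pm2\lambda$. In that case
$$\sum_{I'}r_t^2\ge4\lambda^2/|I'|\ge|I'|h^2/\delta^2 .$$
If $x+r$ is monotone on $I'$, the final bound still holds, provided that the squared distance from $x|_{I'}$ to the monotone sequences is at least $|I'|h^2/\delta^2$. These events are independent for different $I'$. Each has probability at least $c_\delta$, since Brownian motion stays close to a given tall tent function with positive probability. Hence $\|r\|^2\ge nh^2/(2\delta^2)$ with probability at least $e^{-C_\delta n/\ell}$.

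Thus $J$ is finite and continuous on $(0,\infty)$, and monotone on each side of $\mu_*$. Both limits in (ii) follow. ∎

## IV. PROOF OF THEOREM 1

In the corner case, $h^2=(\kappa s^2)^{2/3}\sigma^{4/3}$ and $\ell=h^2/s^2$. Theorem 2(ii) holds along every sequence satisfying (2), so it implies Theorem 1. From now on $\kappa=0$ and $\ell=\sigma^{2/3}$. Then $\phi$ vanishes on $[-a,b]$, and
$$\phi(y)\ge c\operatorname{dist}(y,[-a,b]). \tag{20}$$

For a Lipschitz function $u$ on $[0,T]$, put
$$\mathcal H_\gamma(u)=\frac\gamma2\int_0^Tu^2\,dt-\int_0^Tu\,dB,$$
where the last integral is defined by integration by parts. Let $F_\gamma(T)$ be the minimum of $\mathcal H_\gamma$ subject to $-a\le u'\le b$. Let $F^0_\gamma(T)$ be the minimum under the further condition $u(0)=u(T)=0$. In the next lemma $T$ is real.

**Lemma 7.** *The limit $\chi=\chi(a,b)=-\lim_{T\to\infty}EF_1(T)/T$ exists and lies in $(0,\infty)$. For every $\gamma>0$, both $EF_\gamma(T)/T$ and $EF^0_\gamma(T)/T$ converge to $-\chi\gamma^{-1/3}$.*

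*Proof:* Let $B^*=\max_{[0,T]}|B|$. For $K$-Lipschitz $u$ and $0<\delta\le T$,
$$\Big|\int_0^Tu\,dB\Big|\le B^*\big(\|u\|_\infty+\operatorname{TV}(u)\big),\qquad\|u\|_\infty\le\delta^{-1/2}\|u\|_2+K\delta. \tag{21}$$
Hence the minima are attained, and their expectations are locally bounded in $T>0$. Restricting functions to subintervals shows that $EF_1$ is superadditive. Since $F_1\le0$, the limit $\chi$ exists and is finite. Concatenation shows that $EF_1^0$ is subadditive. Small multiples of a tent function, with a suitable sign, give $EF_1^0(1)<0$. As $F_1\le F_1^0$, we obtain $\chi>0$.

Let $u$ attain $F_1(T)$, with $T\ge1$. Strong convexity gives $\frac12\|u\|_2^2\le-F_1(T)$. Taking $\delta=T^{1/3}$ in (21), we get $E\|u\|_\infty^2\le CT^{2/3}$. Truncate $u(t)$ at the levels $\pm\min(a,b)\min(t,T-t)$. The result $u^0$ is admissible for $F_1^0$, satisfies $|u^0|\le|u|$, and differs from $u$ on a set of measure at most $C\|u\|_\infty$. Applying (21) to $u-u^0$ gives
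$$0\le EF_1^0(T)-EF_1(T)\le CE(B^*\|u\|_\infty)\le CT^{5/6}.$$

Finally, the substitution $u(t)=\gamma^{-2/3}\tilde u(\gamma^{2/3}t)$ preserves slopes. By Brownian scaling, $F_\gamma(T)$ has the law of $\gamma^{-1}F_1(\gamma^{2/3}T)$, and likewise for $F^0$. ∎

**Proposition 8.** *Fix $\gamma,\varepsilon>0$. For every sufficiently large integer $T$, with probability at least $1-\exp(-c_{\gamma,\varepsilon,T}\,n/\ell)$,*
$$-\chi\gamma^{-1/3}-\varepsilon\le\frac{\min H^\flat_\gamma}{n\sigma^{4/3}}\le\frac{\min H_\gamma}{n\sigma^{4/3}}\le-\chi\gamma^{-1/3}+\varepsilon .$$

*Proof:* Here constants may depend on $T$ and $\gamma$. Label a block $1,\dots,m$, and restart $x$ and $W$ from zero at site $0$. Write $g_t=\ell u(t/\ell)$, with $u$ piecewise linear and extended by constants. Since $\sigma^2=\ell^3$, the contribution of the block, divided by $\sigma^2$, is
$$\sum_t\phi(\Delta g_t+\Delta x_t)+\frac\gamma{2\ell}\sum_{t=1}^mu(t/\ell)^2-\frac1{\sqrt\ell}\sum_{t=1}^mu(t/\ell)Z_t. \tag{22}$$
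Let $\Psi$ be its minimum when the first sum runs over $2\le t\le m$. Let $\Psi^0$ be its minimum when that sum runs over $1\le t\le m$ and $g_0=g_m=0$. Then $\Psi\le\Psi^0$, the pairs $(\Psi,\Psi^0)$ of different blocks are independent, and
$$\sigma^2\sum_{\text{blocks}}\Psi=\min H_\gamma^\flat\le\min H_\gamma\le\sigma^2\sum_{\text{blocks}}\Psi^0. \tag{23}$$

*Exponential moments.* Put $W^*=\ell^{-1/2}\max_{t\le m}|W_t|$. If (22) is finite, then $u$ is $K$-Lipschitz. The discrete form of (21) then bounds (22) from below by
$$\sum_t\phi(\Delta g_t+\Delta x_t)+c\|u\|_\infty^2-C\big(1+(W^*)^2\big). \tag{24}$$
If $|x_m|\le m\min(a,b)$, the choice $g_t=tx_m/m-x_t$ gives $\Psi^0\le C(1+W^*)$. The complementary event has probability at most $2e^{-cm}$, and on it the choice $g=0$ gives $\Psi^0\le Cm$. Thus $E\exp(\alpha(|\Psi|+|\Psi^0|))$ is bounded in $\sigma$ for some $\alpha>0$.

*Limits.* By Donsker's theorem and Skorokhod's representation, we may assume that almost surely $\ell^{-1/2}W_{\lfloor\ell t\rfloor}\to B_t$ and $\ell^{-1}x_{\lfloor\ell t\rfloor}\to0$, locally uniformly. By summation by parts, the last two terms of (22) converge to $\mathcal H_\gamma(u)$ along any $K$-Lipschitz sequence that converges uniformly to $u$.

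Let $u$ attain $F_\gamma^0(T)$, let $0<\vartheta<1$, and take
$$g_t=\vartheta\frac mT\,u(Tt/m)+\frac tmx_m-x_t .$$
All $\phi$-terms vanish for large $\sigma$, so $\limsup\Psi^0\le\mathcal H_\gamma(\vartheta u)$. Letting $\vartheta\uparrow1$ gives $\limsup\Psi^0\le F_\gamma^0(T)$.

Next consider the minimizers for $\Psi$. By $\Psi\le\Psi^0$ and (24), both $\|u\|_\infty$ and $\sum\phi$ stay bounded. The functions $u$ are therefore relatively compact in the uniform norm. By (20), the increment of $g+x$ over any $j$ steps lies within $O(1)$ of $[-aj,bj]$. Dividing by $\ell$ shows that every limit function has slopes in $[-a,b]$. Hence $\liminf\Psi\ge F_\gamma(T)$.

Uniform integrability now gives
$$\liminf E\Psi\ge EF_\gamma(T),\qquad\limsup E\Psi^0\le EF_\gamma^0(T).$$
There are $(1+o(1))n/(T\ell)$ blocks, and $\sigma^2/\ell=\sigma^{4/3}$. The proposition follows from (23), (6), and Lemma 7. ∎

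*Upper bound in (3).* Take a small $\delta>0$. Apply Lemma 4 with $\varepsilon=\delta$, and apply Proposition 8 with $\varepsilon=\delta$ and $\gamma\in\{1+\delta,1\pm\sqrt\delta\}$, using one large $T$. With probability at least $1-e^{-c_\delta n/\ell}$, for both values $\theta=\pm\sqrt\delta$,
$$\begin{aligned}\frac{\theta+\delta}2\cdot\frac{\|e\|^2}{n\sigma^{4/3}}&=\frac{H^\flat_{1+\theta}(e)-H^\flat_{1-\delta}(e)}{n\sigma^{4/3}}\\&\ge\chi\big[(1+\delta)^{-1/3}-(1+\theta)^{-1/3}\big]-3\delta\ \ge\ \frac{\chi\theta}3-C\delta .\end{aligned}$$
The two signs of $\theta$ together give
$$\Big|\frac{\|e\|^2}{n\sigma^{4/3}}-\frac23\chi\Big|\le C\sqrt\delta .$$
By (8), this proves the upper bound with $\mu_p=\frac23\chi$.

*Lower bound in (3).* Let $j=\lceil(2\sqrt{\mu_p+\varepsilon}+1)\sigma^{2/3}\rceil$, and let $P'$ be the law under which each $Z_t$ has mean $j/\sigma$. Adding $j$ to all observations adds $j$ to the Viterbi path. Under $P'$, the errors are therefore distributed as $D_t+j$ modulo $d$ under $P$. Since $j\le d/2$, the triangle inequality gives
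$$\Big(\sum_t\operatorname{dist}(D_t+j,d\mathbb Z)^2\Big)^{1/2}\ge j\sqrt n-\widehat S_n^{1/2}.$$
By the upper bound just proved, the event $\mathcal A=\{\widehat S_n>(\mu_p+\varepsilon)n\sigma^{4/3}\}$ satisfies $P'(\mathcal A)\ge1/2$. The Cauchy–Schwarz inequality yields
$$\tfrac14\le P(\mathcal A)\,E\big[(dP'/dP)^2\big]=P(\mathcal A)\,e^{nj^2/\sigma^2}.$$
As $j^2/\sigma^2\le C_\varepsilon\sigma^{-2/3}$, Theorem 1 follows. ∎
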